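# Limits of Heavily Trimmed $k$-Means Clustering of Gaussian Mixture Data via Exponential Tilting and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trimmed $k$-means was designed to discard a few outliers. It has also been used to speed up the clustering of large imaging data sets, by discarding 90% of the observations. We determine what the method estimates when it retains $m$ of $n$ observations from a $d$-dimensional Gaussian mixture with isotropic noise outside a fixed subspace. The answer is governed by $\tau=\lim d^{-1}\log(n/m)$. As $d\to\infty$, the limit is ordinary $k$-means if $\tau=0$, and an explicitly tilted $k$-means if $0<\tau<\infty$. The sample size condition is $m/d\to\infty$, which cannot be weakened. Under a positive tilt, a widely separated component is lost when the ratio of the extreme mixing weights falls below an explicit threshold. If $\tau=\infty$ and enough observations are retained, then all centers collapse onto the highest modes. In fixed dimension, they form an optimal sphere packing around a unique nondegenerate highest mode.

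# 1 Introduction

The trimmed $k$-means method [2] fits $k$ centers to the fraction $1-\alpha$ of a sample that lies closest to them. Its usual purpose is robustness, and $\alpha$ is then a small number that bounds the proportion of outliers.

Nguyen et al. [1] put the method to a different use. They modeled the B-spline coefficients of $n=1785000$ calcium imaging time series by a Gaussian mixture model (GMM) in dimension $d=100$, and set $\alpha=0.9$ in order to save computation. Their supporting evidence consisted of simulations with $\alpha\le0.5$ and a consistency statement for dependent data. That statement concerns convergence to the optimizer of the population trimmed criterion, but does not say where this optimizer is. In this article, we ask how much of an uncontaminated sample can be trimmed before the clusters change, and what replaces them when they do.

Trimmed $k$-means was shown to be consistent in [2], and a central limit theorem was given in [3]. In [4], consistency was extended to clusters with unequal scatter. In [5], an $n^{-1/2}$ bound on the excess trimmed distortion was proved, and the breakdown point was related to the trimming of small clusters. In [6], a variant for higher-dimensional data was proposed and shown to be consistent. These results hold the distribution and $\alpha$ fixed, and take the population trimmed solution as their target. Trimming beyond one half was used in [7] to fit one cluster at a time. The closest result for a vanishing retained fraction is that of [8], where a single smallest set containing a prescribed number of observations is shown to locate the mode.

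We let $n$, $d$, and $\alpha$ vary together, and we identify the target itself. In high dimension, retaining a fraction $e^{-o(d)}$ of the data gives the same limit as retaining all of it. Retaining a fraction $e^{-\tau d}$ replaces the squared loss by an exponential loss. Still heavier trimming sends every center to a highest mode. To our knowledge, none of these limits has been obtained for trimmed $k$-means with $k\geq2$.

Several ingredients are known. The exponential loss was proposed as a clustering criterion in [9] and [10]. Inequalities between tilted losses and quantile-based risks appear in [11]. The mechanism by which a constraint on a long sum produces an exponential tilt is the classical equivalence of ensembles (cf. [12]). The packing problem that we encounter was studied, in its isotropic form, in [13] and [14].

Section 2 sets out the model, and Section 3 states the results. Section 4 evaluates them at the settings of [1], and Section 5 concludes. All proofs are in the Appendix.

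# 2 Statistical Model

Fix positive integers $p$, $k$, and $M$. Let $Y\in\mathbb R^p$ follow a fixed finite GMM with positive definite covariance matrices. Its number of components need not equal $k$. For $d\ge p$, let

$$U=(Y,Z)\in\mathbb R^d,\qquad Z\sim N(0,\mathbf I_{d-p})\text{ independent of }Y, \tag{1}$$

and let $f$ be the density of $U$. We write $\mu=(\mu',\mu'')$ for the split of a vector into its $p$ signal coordinates and its $d-p$ noise coordinates.

We observe $U_1,\dots,U_n$, each distributed as $U$. We assume that the indices can be split into $M$ nonrandom groups, within each of which the observations are mutually independent.

*Remark* 1. Up to rotation and scale, (1) contains every GMM with common covariance $\lambda\mathbf I_d$, which is the working model of [1, Remark 7]. The dependence assumption covers voxel arrays with a fixed finite range of dependence, since the voxels can be grouped by the residues of their coordinates.

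## 2.1 Trimmed $k$-means

For $\gamma=(\mu_1,\dots,\mu_k)\in\mathbb R^{kd}$, put $\rho_\gamma(u)=\min_c|u-\mu_c|^2$. Let $m=\lfloor n(1-\alpha)\rfloor\geq1$ and $h=m/n$. The estimator $\tilde\gamma_n=(\tilde\mu_1,\dots,\tilde\mu_k)$ is any measurable global minimizer of

$$V_n(\gamma)=\min_{|H|=m}\frac1m\sum_{i\in H}\rho_\gamma(U_i), \tag{2}$$

where $H\subset\{1,\dots,n\}$. This is the criterion that the algorithm in [1] decreases. Both $d$ and $m$ may depend on $n$. We measure the severity of trimming by

$$\tau_n=d^{-1}\log(n/m).$$

## 2.2 Tilted $k$-means

Define

$$K_0(\gamma)=\mathbb E\rho_\gamma(U),\qquad K_\theta(\gamma)=-\frac1\theta\log\mathbb Ee^{-\theta\rho_\gamma(U)}\quad(\theta>0), \tag{3}$$

and let $\mathcal M_\theta\subset\mathbb R^{kd}$ be the set of minimizers of $K_\theta$. Thus $\mathcal M_0$ is the set of ordinary population $k$-means. The Appendix shows that $\mathcal M_\theta$ is nonempty, and we do not assume uniqueness.

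*Remark* 2. A rotation of the noise coordinates preserves the law of $U$, and can move any $k$ centers into the first $p+k$ coordinates. Up to such rotations, $\mathcal M_\theta$ is the same for all $d\ge p+k$.

# 3 Limiting Behavior

## 3.1 Trimming as Tilting

Our main result is the following.

**Proposition 1.** *Suppose that $d\to\infty$, $h\le h_0$ for some $h_0<1$, $m/d\to\infty$, and $\tau_n\to\tau\in[0,\infty)$. Let $\theta\ge0$ be the unique solution of*

$$\log(1+2\theta)-\frac{2\theta}{1+2\theta}=2\tau. \tag{4}$$

*Then $\operatorname{dist}(\tilde\gamma_n,\mathcal M_\theta)\xrightarrow{P}0$. In particular, if $\log(n/m)=o(d)$, then trimmed $k$-means converges to the ordinary, untrimmed, population $k$-means.*

The distance is Euclidean and is not normalized by $d$. The next result shows that the condition on $m$ is needed.

**Proposition 2.** *Suppose that the observations are independent, $d\to\infty$, and $\tau_n\to\tau\in[0,\infty)$. With $\theta$ as in (4),*

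$$\max_c|\tilde\mu_c''|^2\ge\left(\frac1{1+2\theta}-o_P(1)\right)\frac dm .$$

*Remark* 3. For $k=1$, the expectation in (3) separates over the signal and noise coordinates, and every element of $\mathcal M_\theta$ has $\mu''=0$. For independent data, $m/d\to\infty$ is then necessary as well as sufficient in Proposition 1.

*Remark* 4. Every fixed $\alpha\in(0,1)$ gives $\tau=0$. This supports the use of trimming for speed, but it also limits its robustness. If one component of $Y$ represents outliers, then as $d\to\infty$ it affects the 90%-trimmed solution exactly as it affects ordinary $k$-means.

## 3.2 Loss of Small Clusters

We next show that every positive tilt can change the clusters. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\theta>0$, let $v>0$ be the unique solution of $v=2\theta\phi(v)/\Phi(v)$, and put

$$G_\theta=2e^{-v^2/(4\theta)}\Phi(v)-1,\qquad B_\theta=e^{-v^2/(4\theta)}\left[\Phi(v)-\tfrac12e^{-v^2/2}\right]. \tag{5}$$

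Both numbers lie in $(0,1)$. Set $G_0=B_0=0$.

**Proposition 3.** *Fix $k\ge2$, $d\geq p$, and $\theta\ge0$. Let $U\sim\sum_{j=1}^k\pi_jN(\Delta y_j,\mathbf I_d)$, where the $\pi_j$ are positive and the $y_j$ are distinct points of the signal subspace. For each $\Delta$, choose $\gamma_\Delta\in\mathcal M_\theta$, and let $D_\Delta=\max_j\rho_{\gamma_\Delta}(\Delta y_j)$. As $\Delta\to\infty$, the following hold.*

*(a) If $\pi_{\min}/\pi_{\max}<G_\theta$, then $D_\Delta\to\infty$.*

*(b) If $\pi_{\min}/\pi_{\max}>\max(G_\theta,B_\theta)$, then $D_\Delta\to0$. For $k=2$, it suffices that $\pi_{\min}/\pi_{\max}>G_\theta$.*

In case (a), one component is left without a center while another is split, although $k$ is correctly specified. In case (b), all component means are recovered.

*Remark* 5. For every $\theta>0$, Proposition 3 gives a mixture for which $\mathcal M_\theta$ is far from $\mathcal M_0$. Hence, in the setting of Proposition 1 with $k\ge2$, trimming preserves the $k$-means solution for every mixture if and only if $\log(n/m)=o(d)$.

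*Remark* 6. The threshold is exact for $k=2$. For $k\ge3$, we do not decide ratios between $G_\theta$ and $B_\theta$. Taylor expansion shows that both bounds are asymptotic to $(2/\pi)\sqrt\tau$ as $\tau\to0$.

## 3.3 Collapse onto the Mode

The remaining case is $\tau=\infty$. It includes every sequence with $d$ fixed and $\alpha\to1$.

**Proposition 4.** *Suppose that $\tau_n\to\infty$ and $m/(d\log n)\to\infty$, where $d$ may be fixed or growing. Then*

$$\max_c\operatorname{dist}(\tilde\mu_c,\arg\max f)\xrightarrow{P}0.$$

Thus the centers do not settle on the $k$ highest local modes. If one mode is higher than the others, by any margin, then it attracts all $k$ centers. In fixed dimension, we can describe their arrangement. Call $z=(z_1,\dots,z_k)$ a *packing* if $|z_c-z_{c'}|\ge2$ whenever $c\ne c'$.

**Proposition 5.** *Fix $d$. Suppose that $f$ has a unique global maximizer $x_0$, and that $\mathbf H=-\nabla^2f(x_0)/f(x_0)$ is positive definite. Let $m/n\to0$ and $m/n^{4/(d+4)}\to\infty$. Define $r$ by $k\omega_dr^df(x_0)=h$, where $\omega_d$ is the volume of the unit ball, and put $\tilde z_c=(\tilde\mu_c-x_0)/r$. Then $\operatorname{dist}(\tilde z,\mathcal P)\xrightarrow{P}0$, where $\mathcal P$ is the set of packings that minimize*

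$$Q(z)=\sum_{c=1}^kz_c^T\mathbf Hz_c .$$

*Remark* 7. When $\mathbf H$ is a multiple of the identity, $\mathcal P$ consists of the minimal second moment packings of [13] and [14]. When $d=1$ and $k\geq 2$, the optimal packing is a row of touching intervals. Allocation to the nearest center then cuts the sample in two at the mode, and the other $k-2$ clusters receive a vanishing share of the data.

*Remark* 8. We do not claim that the conditions on $m$ in Propositions 4 and 5 are necessary.

# 4 Example Application

The zebrafish analysis of [1] has $d=100$ and $m=178500$. Thus $m/d=1785$ and $\tau_n\approx0.023$. Substitution in (4) and (5) gives

$$\theta\approx0.188,\qquad G_\theta\approx0.102,\qquad B_\theta\approx0.103 .$$

Under model (1), these values are far from the regime of collapse. They do suggest that a widely separated component can be lost if it is less than about one tenth the size of the largest component. The simulations in [1] use equal weights, which always fall under Proposition 3(b), so they do not test this effect.

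These numbers come from substituting finite values into limit formulas. They are a guide to scale only, since the imaging data need not have isotropic noise.

# 5 Conclusions

The effect of heavy trimming on $k$-means is determined by the logarithm of the retained fraction, divided by the dimension. As this quantity grows in magnitude, the estimator passes from ordinary $k$-means, through tilted $k$-means, to a group of centers at the highest mode. In the first two regimes, it suffices to retain many more observations than there are coordinates.

Our results concern global minimizers, with $k$ and $p$ fixed. We have not treated the local optima that an iterative algorithm may return, or noise with a general covariance spectrum.

# Appendix

## Preliminaries

Below, $C$ and $c$ denote positive constants that do not depend on $n$, $d$, or $m$. Notation introduced within a proof is local to it. Write

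$$\mathbb A_n\xi=\frac1m\sum_{i=1}^n\xi(U_i),\qquad \mathbb A\xi=\frac1h\mathbb E\xi(U),$$

and put $S_n(\gamma,t)=\mathbb A_n(t-\rho_\gamma)_+$ and $N_\gamma(t)=\#\{i:\rho_\gamma(U_i)\le t\}$.

Splitting the sample into its $M$ groups gives $\operatorname{var}N_\gamma(t)\le M\,\mathbb EN_\gamma(t)$. Bernstein's inequality [15, Thm. 2.10], applied within each group, shows that if $\mathbb E|\xi(U)|^j\le j!\,C^jh$ for all integers $j\ge2$, then

$$\mathbb P(|\mathbb A_n\xi-\mathbb A\xi|>\epsilon)\le2Me^{-cm}, \tag{6}$$

where $c$ depends only on $\epsilon$, $C$, and $M$. We also use the fact that, for $\epsilon<1$, the unit ball of $\mathbb R^D$ has an $\epsilon$-net of at most $(3/\epsilon)^D$ points. The convex hull of such a net contains the ball of radius $1-\epsilon$.

The following lemma replaces the random trimming radius by a fixed one. It rests on the variational formula of [16].

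**Lemma 1.** *If $N_\gamma(t-\epsilon)<m\le N_\gamma(t+\epsilon)$, then*

$$S_n(\tilde\gamma_n,t)\ge S_n(\gamma,t)-\epsilon\,\frac{N_\gamma(t+\epsilon)-N_\gamma(t-\epsilon)}m .$$

*Proof.* The function $u\mapsto u-S_n(\gamma,u)$ is concave, with right derivative $1-N_\gamma(u)/m$. It is maximized at the $m$th smallest value of $\rho_\gamma(U_i)$, where it equals $V_n(\gamma)$. This holds for every $\gamma$, so

$$t-S_n(\tilde\gamma_n,t)\le V_n(\tilde\gamma_n)\le V_n(\gamma).$$

For the given $\gamma$, the maximizer lies within $\epsilon$ of $t$. On that interval, the absolute slope is at most $[N_\gamma(t+\epsilon)-N_\gamma(t-\epsilon)]/m$. Bounding $V_n(\gamma)$ accordingly gives the result. $\square$

## Proof of Proposition 1

Let $q=p+k$, let $W$ consist of the first $q$ coordinates of $U$, and let $\chi=|U|^2-|W|^2$. Then $\chi$ is independent of $W$ and is chi-squared with $d-q$ degrees of freedom. Let $F$ be its distribution function. The law of $W$ is fixed, and $\mathbb Ee^{\delta|W|^2}<\infty$ for small $\delta>0$.

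Whenever we take an expectation involving at most $k$ fixed vectors, we first rotate them into $\mathbb R^q$, as in Remark 2. Then $\rho_\gamma(U)=\rho_\gamma(W)+\chi$. Hence $K_\theta$ differs by a term free of $\gamma$ from the function $K$ obtained by replacing $U$ with $W$ in (3). With $J(x)=\int_0^xe^{\theta y}dy$, we have

$$\mathbb EJ(x-\rho_\gamma(W))=J(x-K(\gamma)). \tag{7}$$

Allow sets of fewer than $k$ centers, with $\rho_\emptyset=K(\emptyset)=\infty$. Any sequence $\gamma_j$ of sets of centers in $\mathbb R^q$ has a subsequence along which each center converges or escapes to infinity. Along it, $\rho_{\gamma_j}\to\rho_\gamma$ pointwise, where $\gamma$ is the set of finite limits. Fatou's lemma, or bounded convergence if $\theta>0$, gives $K(\gamma)\le\liminf K(\gamma_j)$.

Since $W$ has a positive density, adding a new center strictly decreases $K$. The minimum $K^*$ is therefore attained, and only by sets of $k$ distinct centers. Moreover, $K(\gamma_j)\to K^*$ implies $\operatorname{dist}(\gamma_j,\mathcal M_\theta)\to0$. (The same argument gives existence in any fixed dimension.) It thus suffices to prove that $K(\tilde\gamma_n)\xrightarrow{P}K^*$.

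*Step 1: the chi-squared tail.* Define $t_0$ by $F(t_0)=h$, and put $\beta=F'(t_0)/h$ and $s=1/(1+2\theta)$. Equation (4) reads $s-1-\log s=2\tau$. By Cramér's theorem,

$$d^{-1}\log F(xd)\to-(x-1-\log x)/2\qquad(0<x\le1),$$

while $F(xd)\to1$ for $x>1$. Hence $t_0/d\to s$.

It follows that $(\log F')'(u)=(d-q-2)/(2u)-1/2$ tends to $\theta$, uniformly for bounded $u-t_0$. Therefore $F'(t_0+x)/F'(t_0)\to e^{\theta x}$. Since $F'$ is log-concave, this ratio is at most $e^{bx}$ for all $x$, where $b=(\log F')'(t_0)\to\theta$.

The integral of the ratio over $x<0$ is $1/\beta$. Thus $\beta\to\theta$, by dominated convergence if $\theta>0$ and by Fatou's lemma if $\theta=0$. Using also the log-concavity of $F$, we obtain

$$\frac{F(t_0+x)-h}{\beta h}\to J(x),\qquad \frac{F(t_0+x)}h\to e^{\theta x},\qquad F(t_0+x)\le he^{\beta x}. \tag{8}$$

Finally, $\beta\ge c/\sqrt d$. Indeed, $\beta$ is at least the slope of the chord of $\log F$ between the quantiles of orders $h_0$ and $(1+h_0)/2$, and these are $O(\sqrt d)$ apart.

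*Step 2: a fixed radius.* Fix a minimizer $\gamma^*$ of $K$ with centers in $\mathbb R^q$, and set $t=t_0+K^*$. For fixed $x$, (7) and (8) give

$$\frac1\beta\left(\frac{\mathbb EN_{\gamma^*}(t+x)}m-1\right)=\mathbb E\,\frac{F(t+x-\rho_{\gamma^*}(W))-h}{\beta h}\to J(x).$$

To justify the passage to the limit, put $y=K^*+x-\rho_{\gamma^*}(W)$. The integrand is bounded in absolute value by $|y|\max(1,e^{by})$. This has an integrable majorant, because $y$ is bounded above, $b\to\theta\ge0$, and $|W|^2$ has an exponential moment.

The variance of $N_{\gamma^*}(t+x)/(\beta m)$ is $O(1/(\beta^2m))=O(d/m)$, which tends to zero. Since $J(-\epsilon)<0<J(\epsilon)$, Lemma 1 applies for each fixed $\epsilon>0$ with probability tending to one. Letting $\epsilon$ decrease to zero gives

$$S_n(\tilde\gamma_n,t)\ge S_n(\gamma^*,t)-o_P(1). \tag{9}$$

*Step 3: bounded centers.* For $w=(\mu_c,a_c)_{c\le k}\in\mathbb R^{k(d+1)}$, define

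$$\rho_w(u)=\min_c\left(|u|^2-2u^T\mu_c+a_c\right),\qquad \xi_w(u)=(t-\rho_w(u))_+-(t-|u|^2)_+,$$

and put $\Lambda(w)=\mathbb EJ(K^*-\rho_w(W))$. We identify $\gamma$ with the $w$ that has $a_c=|\mu_c|^2$. The reason for freeing $a_c$ is that $\xi_w(u)$ is convex in $w$, with $\xi_0=0$. We claim that, for every $R>0$,

$$\sup_{|w|\le R}|\mathbb A_n\xi_w-\Lambda(w)+\Lambda(0)|\xrightarrow{P}0. \tag{10}$$

For $|w|\le4R$, we have $\rho_w\ge-C$. After rotation, it follows that

$$|\xi_w(U)|\le C(1+|W|)\,\mathbb I\{\chi\le t_0+C\}.$$

By independence and (8), the moment condition for (6) holds, and $|\mathbb A\xi_w|\le C$. For fixed $w\in\mathbb R^{k(q+1)}$, dominated convergence gives

$$\mathbb A\xi_w=\mathbb E\int_{K^*-|W|^2}^{K^*-\rho_w(W)}\frac{F(t_0+y)}h\,dy\to\Lambda(w)-\Lambda(0). \tag{11}$$

Apply (6) on a $2R$-net of the ball of radius $4R$. The net has $e^{O(d)}$ points, and $m/d\to\infty$. By convexity, with probability tending to one, $\mathbb A_n\xi_w\le C$ for all $|w|\le2R$. On the same ball, $\mathbb A_n\xi_w\ge-\mathbb A_n\xi_{-w}\ge-C$.

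A convex function bounded in absolute value by $C$ on the ball of radius $2R$ is $(2C/R)$-Lipschitz on the ball of radius $R$. This applies to both $\mathbb A_n\xi_w$ and $\mathbb A\xi_w$. In particular, the convergence (11) is uniform over $|w|\le R$. Applying (6) on an $\epsilon$-net, and then letting $\epsilon$ decrease to zero, proves (10).

*Step 4: distant centers.* For $T>0$, let

$$\zeta_\mu(u)=\left[(t-|u-\mu|^2)_+-(t-T-|u|^2)_+\right]_+ .$$

We claim that for all $T,\epsilon>0$ there is an $R$ such that

$$\mathbb P\Big(\sup_{|\mu|\ge R}\mathbb A_n\zeta_\mu\le\epsilon\Big)\to1. \tag{12}$$

Take $R^2\ge16T$ and $|\mu|\ge R$, and put $v=\mu/|\mu|$ and $y=u^Tv$. Suppose that $\zeta_\mu(u)>0$. Then $2y|\mu|-|\mu|^2>-T$, so $y\ge R/4$. Since $|u-\mu|^2\ge|u|^2-y^2$, we also have $|u|^2-t\le y^2$ and $\zeta_\mu(u)\le y^2+T\le2y^2$. Consequently, for any $\delta\in(0,1/2]$,

$$\zeta_\mu\le\frac2\delta\eta_v,\qquad\text{where}\quad\eta_v(u)=\left[(1+2\delta)(u^Tv)^2-\frac{\delta R^2}{16}-(|u|^2-t)_+\right]_+ .$$

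The function $\eta_v(u)$ is convex in $v\in\mathbb R^d$. The unit sphere lies in the convex hull of $e^{O(d)}$ vectors of norm at most $\sqrt{1+\delta}$, so it suffices to bound $\mathbb A_n\eta_v$ at these vectors.

After rotating such a vector into $\mathbb R^q$, we have $(1+2\delta)(U^Tv)^2\le(1+4\delta)|W|^2$. Hence

$$\eta_v(U)\le\left(3|W|^2-\delta R^2/16\right)_+\mathbb I\{\chi\le t+4\delta|W|^2\}.$$

By (8), for large $n$ and all $j\ge1$,

$$\mathbb E\eta_v(U)^j\le Ch\,\mathbb E\left[\left(3|W|^2-\delta R^2/16\right)_+^je^{4\delta(\theta+1)|W|^2}\right],$$

where $C$ does not depend on $R$. Fix $\delta$ so small that $\mathbb Ee^{8\delta(\theta+1)|W|^2}<\infty$. Then the moment condition for (6) holds, and $\mathbb A\eta_v\le\delta\epsilon/4$ once $R$ is large. A union bound in (6) proves (12).

*Step 5: conclusion.* There exist $T,\epsilon>0$ such that

$$\mathbb EJ\left(K^*-\min\{\rho_\gamma(W),|W|^2+T\}\right)\le-2k\epsilon \tag{13}$$

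for every set $\gamma$ of at most $k-1$ centers. Otherwise, take counterexamples with $T\to\infty$ and $\epsilon\to0$, and extract a subsequence as at the start of the proof. The integrand is at most $J(K^*)$. Fatou's lemma and (7) would then give $K(\gamma)\le K^*$ for a set of fewer than $k$ centers, which is impossible.

For these $T$ and $\epsilon$, choose $R$ as in (12). Form $\tilde w$ from $\tilde\gamma_n$ by replacing each pair $(\tilde\mu_c,|\tilde\mu_c|^2)$ that has $|\tilde\mu_c|\ge R$ by $(0,T)$. Then

$$\xi_{\tilde\gamma_n}\le\xi_{\tilde w}+\sum_{c:|\tilde\mu_c|\ge R}\zeta_{\tilde\mu_c}.$$

On the event that some center is replaced, (10), (12), and (13) give

$$\mathbb A_n\xi_{\tilde\gamma_n}\le-\Lambda(0)-k\epsilon+o_P(1).$$

However, (9), (10), and $\Lambda(\gamma^*)=0$ give $\mathbb A_n\xi_{\tilde\gamma_n}\ge-\Lambda(0)-o_P(1)$. The probability of a replacement therefore tends to zero.

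We may now apply (10) to $\tilde\gamma_n$ itself, which yields $J(K^*-K(\tilde\gamma_n))=\Lambda(\tilde\gamma_n)\ge-o_P(1)$. Since $J$ is strictly increasing and $J(0)=0$, we obtain $K(\tilde\gamma_n)\xrightarrow{P}K^*$. $\square$

## Proof of Proposition 2

Consider families $\mathcal H=(H_1,\dots,H_k)$ of disjoint index sets of total size $m$. The within-group sum of squares of $\mathcal H$ equals

$$L(\mathcal H)-\sum_c|H_c|\,|\bar Z_{H_c}|^2,$$

where $\bar Z_{H_c}$ is the mean of the $Z_i$ in $H_c$, empty groups are omitted, and $L$ depends only on the $Y_i$ and the $|Z_i|$. By (2), the group means of some family that minimizes this sum are among the $\tilde\mu_c$.

Let $\mathcal H^\circ$ minimize $L$, with ties broken by a fixed rule, and let $H^\circ$ be the union of its groups. Comparing the two families and using Jensen's inequality, we obtain

$$m\max_c|\tilde\mu_c''|^2\ge\sum_c|H_c^\circ|\,|\bar Z_{H_c^\circ}|^2\ge\frac1m\Big|\sum_{i\in H^\circ}Z_i\Big|^2 .$$

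Condition on all the $Y_i$ and $|Z_i|$. Then $H^\circ$ is fixed, and the directions of the $Z_i$ are independent and uniform. The last squared norm has conditional mean $\Sigma=\sum_{i\in H^\circ}|Z_i|^2$ and conditional variance at most $2\Sigma^2/(d-p)$. It therefore equals $\Sigma(1+o_P(1))$.

For $0<x<s=1/(1+2\theta)$, Cramér's theorem shows that the expected number of $i\le n$ with $|Z_i|^2\le xd$ is $o(m)$. Thus $\Sigma\ge(s-o_P(1))md$, and the result follows. $\square$

## Proof of Proposition 3

First let $\theta=0$. Placing the centers at the component means shows that $K_0(\gamma_\Delta)\le d$. Each mean therefore has a center at bounded distance. After relabeling,

$$K_0(\gamma_\Delta)=d+\sum_j\pi_j|\mu_j-\Delta y_j|^2+o(1),$$

which forces $D_\Delta\to0$.

Now let $\theta>0$, put $\kappa=1/(2\theta)$, and let $X\sim N(0,\mathbf I_d)$ have density $\phi_d$. Define

$$a(\gamma)=\frac{\mathbb Ee^{-\theta\rho_\gamma(X)}}{\mathbb Ee^{-\theta|X|^2}}=\int\max_ce^{-\kappa|v_c|^2/2}\phi_d(x-v_c)\,dx,\qquad v_c=\frac{2\theta\mu_c}{\sqrt{1+2\theta}} .$$

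The second form follows by rescaling $X$ and completing the square. Minimizing $K_\theta$ amounts to maximizing $\Omega(\gamma)=\sum_j\pi_ja(\gamma-\Delta y_j)$.

Let $A_l$ be the supremum of $a$ over sets of $l$ centers, so that $A_0=0$ and $A_1=1$. We first prove that

$$A_2=1+G_\theta,\qquad A_l\le A_2+(l-2)B_\theta\quad(l\ge3). \tag{14}$$

Partition $\mathbb R^d$ according to the index that attains the maximum in the integral. Let $u_c$ be the standard Gaussian measure of the $c$th cell. By the Neyman–Pearson lemma, the measure of that cell under $N(v_c,\mathbf I_d)$ is at most $\Phi(\Phi^{-1}(u_c)+|v_c|)$. Hence

$$a(\gamma)\le\sum_c\psi(u_c),\qquad\text{where}\quad\psi(u)=\max_{v\ge0}e^{-\kappa v^2/2}\Phi(\Phi^{-1}(u)+v).$$

The function $\psi$ is continuous on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$.

Put $\lambda=\phi/\Phi$. The logarithm of $\Phi$ has negative second derivative, and $1+\lambda'(x)$ is the variance of a standard normal variable conditioned to lie below $x$. Thus $-1<\lambda'<0$. At $u=\Phi(x)$, the maximizer $v=v(x)>0$ solves $\kappa v=\lambda(x+v)$. Differentiation gives

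$$-\frac1{1+\kappa}<v'(x)<0,\qquad \log\psi'(\Phi(x))=-\frac{1+\kappa}2v^2-xv .$$

For $x\le0$, the derivative of the last expression is $-v-v'[(1+\kappa)v+x]<0$. Hence $\psi$ is concave on $[0,1/2]$. For $x>0$, write $v_\pm=v(\pm x)$. The bound on $v'$ gives

$$\log\frac{\psi'(\Phi(-x))}{\psi'(\Phi(x))}=(v_-+v_+)\left[x-\frac{1+\kappa}2(v_--v_+)\right]\ge0 .$$

Therefore $\psi(u)+\psi(1-u)\le2\psi(1/2)=1+G_\theta$. Two opposite vectors $v_1=-v_2$ of length $v(0)$ attain this value, which proves the first part of (14).

For the second part, note that $B_\theta=\psi(1/2)-\psi'(1/2)/2$ is the intercept of the tangent to $\psi$ at $1/2$. If all $u_c\le1/2$, then this tangent gives

$$\sum_c\psi(u_c)\le lB_\theta+\psi'(1/2)=A_2+(l-2)B_\theta .$$

If instead $1/2<u_1<1$, say, then use the tangent at $1-u_1$. Its intercept is at most $B_\theta$, by concavity. This gives $\sum_{c\ge2}\psi(u_c)\le\psi(1-u_1)+(l-2)B_\theta$, and the same bound follows. The case $u_1=1$ is trivial, so (14) holds.

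Given any sequence $\Delta\to\infty$, pass to a subsequence along which each $\mu_c-\Delta y_j$ converges or escapes to infinity. Let $k_j$ count the centers that stay near $\Delta y_j$, so that $\sum_jk_j\le k$. The function $a$ is subadditive over sets of centers, and an escaping center contributes $o(1)$. Hence

$$\limsup\Omega(\gamma_\Delta)\le\sum_j\pi_jA_{k_j}. \tag{15}$$

In case (a), give two centers to the heaviest component, none to the lightest, and one to each of the others. This shows that $\Omega(\gamma_\Delta)\ge1-\pi_{\min}+\pi_{\max}G_\theta>1$. By (15), the $k_j$ cannot all equal one. Thus some $k_j=0$, and $D_\Delta\to\infty$.

In case (b), placing the centers at the means shows that $\Omega(\gamma_\Delta)\ge1$. Suppose that $e\ge1$ of the $k_j$ vanish. Then $\sum_j(k_j-1)_+\le e$. By (14), the right side of (15) is at most

$$1-e\pi_{\min}+e\pi_{\max}\max(G_\theta,B_\theta)<1,$$

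which is a contradiction. When $k=2$, only $G_\theta$ is needed in this bound. Thus every $k_j=1$. A single center gives $a=e^{-\kappa|v_1|^2/2}$, so $\Omega(\gamma_\Delta)\geq1$ forces every limiting offset to be zero. $\square$

## Proof of Proposition 4

Put $g=(2\pi)^{d/2}f$. Then $g(\mu)=g_Y(\mu')e^{-|\mu''|^2/2}$, where $g_Y$ is a fixed bounded Lipschitz function that vanishes at infinity. Let $g^*=\max g_Y$. It suffices to prove that $g(\tilde\mu_c)\xrightarrow{P}g^*$ for every $c$.

Let $F$ now be the chi-squared distribution function with $d$ degrees of freedom. Define $t$ by $kg^*F(t)=h$, and put $\sigma=t/d$. For every $\epsilon>0$, we have $F(\epsilon d)\ge[2\Phi(\sqrt\epsilon)-1]^d$. Since $\tau_n\to\infty$, it follows that $\sigma\to0$. Also, $d\le\log n$ for large $n$, and $t\ge cn^{-2}$ because $F(t)\le\sqrt t$.

We have

$$\frac{F(u)}{F'(u)}=u\int_0^1y^{d/2-1}e^{u(1-y)/2}dy,\qquad 1\le e^{u(1-y)/2}\le y^{-u/2}.$$

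Thus $(d-u)/(2u)\le(\log F)'(u)\le d/(2u)$ for $0<u<d$. For large $n$, this gives

$$(\log F)'\ge\frac1{5\sigma}\ \text{ on }(0,2t],\qquad(\log F)'\le\frac1\sigma\ \text{ on }[t/2,2t]. \tag{16}$$

In particular, $a_n=h^{-1}\int_0^tF(u)\,du$ satisfies $c\sigma\le a_n\le C\sigma$.

*Step 1: the mass of a ball.* For $0<u\le2t$, let $X$ be a standard Gaussian vector conditioned on $|X|^2\le u$. For any Borel set $A$,

$$\mathbb P(U-\mu\in A,\ |U-\mu|^2\le u)=F(u)\,\mathbb E\left[g_Y(\mu'+X')e^{|X'|^2/2}\cdot e^{-|\mu''|^2/2-\mu''^TX''}\,\mathbb I\{X\in A\}\right].$$

Since $X$ is spherically symmetric and $|X|^2\le2t$, we have $\mathbb Ee^{v^TX}\le e^{\sigma|v|^2}$ for all $v$. As $p$ is fixed, the first factor in the expectation differs from $g_Y(\mu')$ by $o(1)$ in $L^2$, uniformly in $\mu$ and $u$. The squared $L^2$ distance of the second factor from $e^{-|\mu''|^2/2}$ is at most $e^{-|\mu''|^2}(e^{4\sigma|\mu''|^2}-1)$, which also tends to zero uniformly. Therefore

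$$\mathbb P(U-\mu\in A,\ |U-\mu|^2\le u)=F(u)\,[g(\mu)\mathbb P(X\in A)+o(1)], \tag{17}$$

uniformly in $\mu$, $A$, and $u\le2t$. Integrating tail probabilities with (16) and (17) gives

$$\mathbb E(t-\rho_\gamma(U))_+^j\le Ch\,j!\,(5\sigma)^j$$

for every set $\gamma$ of at most $k$ centers. Thus (6) applies to $(t-\rho_\gamma)_+/\sigma$.

*Step 2: a lower bound.* Let $\gamma^\circ$ consist of $k$ points on a line, spaced $\sigma^{1/4}$ apart and starting at a global mode. Each projection of $X$ has variance at most $2\sigma$. Hence $\mu^\circ_c+X$ lies in the Voronoi cell of $\mu^\circ_c$ with probability tending to one. By (17),

$$\mathbb P(\rho_{\gamma^\circ}(U)\le u)=(kg^*+o(1))F(u)\qquad\text{uniformly for }u\le2t .$$

Fix $\epsilon\in(0,1)$. By (16) and Chebyshev's inequality, with probability tending to one,

$$N_{\gamma^\circ}(t-\epsilon\sigma)<m\le N_{\gamma^\circ}(t+\epsilon\sigma)\le3m .$$

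Since $\epsilon$ is arbitrary, Lemma 1 and (6) give

$$S_n(\tilde\gamma_n,t)\ge S_n(\gamma^\circ,t)-o_P(\sigma)=kg^*a_n-o_P(\sigma). \tag{18}$$

*Step 3: an upper bound.* For a single center $\mu$, (17) gives $\mathbb ES_n(\mu,t)=g(\mu)a_n+o(\sigma)$ uniformly. The function $\mu\mapsto S_n(\mu,t)$ is $(2n\sqrt t)$-Lipschitz. With probability tending to one, $\max_i|U_i|\le n/2$, and the function then vanishes for $|\mu|>n$.

An $n^{-4}$-net of the ball $|\mu|\le n$ has $e^{O(d\log n)}$ points and incurs an error of $o(\sigma)$. Since $m/(d\log n)\to\infty$, (6) yields

$$S_n(\mu,t)\le g(\mu)a_n+o_P(\sigma)\qquad\text{uniformly in }\mu .$$

Finally, $S_n(\tilde\gamma_n,t)\le\sum_cS_n(\tilde\mu_c,t)$. Together with (18), this gives $\sum_cg(\tilde\mu_c)\ge kg^*-o_P(1)$. Each term is at most $g^*$, so each tends to $g^*$ in probability. $\square$

## Proof of Proposition 5

The assumptions give $r\to0$ and $m^{-1/2}=o(r^2)$. Proposition 4 gives $r|\tilde z|\xrightarrow{P}0$. Put $T_n(z)=r^{-2}S_n(x_0+rz,r^2)$, whose mean is

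$$T(z)=\frac1{k\omega_d}\int(1-\rho_z(x))_+\frac{f(x_0+rx)}{f(x_0)}\,dx .$$

The set $\mathcal P$ is nonempty, because the packings form a closed set and $Q$ is coercive. Fix $z^*\in\mathcal P$, and let $\gamma^*=x_0+rz^*$.

We apply Lemma 1 with $t=r^2$ and $\epsilon=r^{7/2}$. Changing the squared radius from $t$ to $t\pm\epsilon$ changes the volume of the union of the $k$ balls by a relative amount of exact order $r^{3/2}$. For the enlargement, the lower bound follows from the Brunn–Minkowski inequality. On these balls, $f=f(x_0)(1+O(r^2))$. Moreover, $N_{\gamma^*}(t\pm\epsilon)/m$ has standard deviation $o(r^2)$. The hypothesis of the lemma therefore holds with probability tending to one, and

$$T_n(\tilde z)\ge T_n(z^*)-O_P(r^3). \tag{19}$$

We next compare the random error with the quadratic drift, in the manner of [17]. The variable $(1-\rho_z((U-x_0)/r))_+$ lies in $[0,1]$, is $2$-Lipschitz in $z$, and is nonzero with probability at most $h$. Put $E_n=T_n-T$, and fix an integer $j>kd$. Rosenthal's inequality, applied within each group, gives

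$$\mathbb E|E_n(z)|^j\le Cm^{-j/2},\qquad\mathbb E|E_n(z)-E_n(\bar z)|^j\le Cm^{-j/2}|z-\bar z|^j .$$

By the moment form of Kolmogorov's continuity theorem, the supremum of $|E_n|$ over any unit cube has $j$th moment at most $Cm^{-j/2}$. The weights $(1+|z|)^{-j}$ are summable over $\mathbb Z^{kd}$, so

$$\sup_z\frac{|E_n(z)|}{1+|z|}=O_P(m^{-1/2})=o_P(r^2). \tag{20}$$

Near $x_0$, we have $f(x)/f(x_0)\le1-c|x-x_0|^2$. Bounding $(1-\rho_z(x))_+$ by $\sum_c(1-|x-z_c|^2)_+$ gives

$$T(z)\le\frac2{d+2}-cr^2|z|^2$$

whenever $r$ and $r|z|$ are small. Also, $T(z^*)=2/(d+2)-O(r^2)$. By (19) and (20), it follows that $c|\tilde z|^2\le C+o_P(1)(1+|\tilde z|)$. Hence $\tilde z=O_P(1)$.

Define the overlap

$$L(z)=\frac1{k\omega_d}\int\Big[\sum_c(1-|x-z_c|^2)_+-(1-\rho_z(x))_+\Big]dx .$$

It is continuous and nonnegative, and it vanishes exactly on packings. Taylor expansion of $f$ gives, uniformly for bounded $z$,

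$$T(z)=b_r-\frac{r^2Q(z)}{k(d+2)}-(1+o(1))L(z)+o(r^2),$$

where $b_r$ does not depend on $z$. Substituting this in (19) and using (20), we obtain $L(\tilde z)\xrightarrow{P}0$ and $Q(\tilde z)\le Q(z^*)+o_P(1)$. Since $\tilde z$ is tight, continuity of $L$ and $Q$ yields $\operatorname{dist}(\tilde z,\mathcal P)\xrightarrow{P}0$. $\square$
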